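\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,xspace}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ALG}{\ensuremath{\textsc{A}}\xspace}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}\xspace}
\newcommand{\DHk}{\ensuremath{\textsc{DH}_k}\xspace}
\newcommand{\RH}{\ensuremath{\textsc{RH}_q}\xspace}
\newcommand{\MH}{\ensuremath{\textsc{MH}}\xspace}
\newcommand{\CRab}[1]{\ensuremath{\mathrm{CR}_{a,b}(#1)}}
\newcommand{\DET}{\ensuremath{\mathrm{CR}^{\mathrm{det}}_{a,b}}\xspace}
\newcommand{\RAND}{\ensuremath{\mathrm{CR}^{\mathrm{rand}}_{a,b}}\xspace}
\newcommand{\E}{\operatorname{E}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\eps}{\varepsilon}

\title{Online Bin Covering Across One or Two Borders:\\
When Dual Harmonic Is Optimal,\\ With and Without Randomization}
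\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Christ, Favrholdt, and Larsen determined the competitive ratio of the
Dual Harmonic algorithm for bin covering when all item sizes lie in an
interval $(a,b)$ containing one or two of the borders
$\frac12,\frac13,\dots$. For every such interval, we decide whether their
guarantee can be improved, both by deterministic algorithms and by
randomized algorithms facing an oblivious adversary.

Let $\frac1p$ be the largest border in the interval. Our main result is that
no randomized algorithm has a ratio above $\frac{p^2+1}{p(p+1)}$. Hence Dual
Harmonic is optimal, even among randomized algorithms, if there is one
border, or if there are two and $b\le\frac{p+2}{p(p+1)}$.

On all other intervals with two borders, it can be beaten. For $p=2$, this
requires randomization: the best deterministic ratio is exactly $\frac34$,
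while the best randomized ratio is strictly larger and at most
$\frac{36}{47}$. For $p\ge3$, a deterministic algorithm does better, and the
largest possible improvement is $\Theta(p^{-3})$, with or without
randomization.
\end{abstract}

\section{Introduction}

In online bin covering~\cite{AJKL84}, items arrive one by one and must be
assigned to bins at once. The aim is to bring many bins up to a total size
of at least one. With unrestricted sizes, Dual Next-Fit has competitive ratio
$\frac12$~\cite{AJKL84}, and Csirik and Totik~\cite{CT88} proved that no
deterministic algorithm does better. Since ratios are at most one,
impossibility results of this kind are upper bounds.

Christ, Favrholdt, and Larsen~\cite{CFL14} studied items of similar size.
They restricted the sizes to an interval $(a,b)$ containing one or two of the
\emph{borders} $\frac12,\frac13,\dots$ at which the Dual Harmonic
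algorithm~\cite{CW98}, \DHk, divides items into classes. They found the exact
ratio of \DHk on each such interval and proved that it is better than that of
Dual Next-Fit. Their upper bounds concern these two algorithms only. We ask
how much better an arbitrary online algorithm can do.

There is reason to expect an improvement. For sizes above $\frac13$, the
ratio of \DHk is $\frac56$, because it never combines an item just below
$\frac12$ with one just above. An algorithm could set a few items aside and
wait for partners, and it could choose them at random to hide its choice. The
usual adversary, who gives a batch of the smaller items and possibly a batch
of the larger ones, proves only a bound of $\frac67$. We show that $\frac56$
is nevertheless optimal for randomized algorithms, and that \DHk is likewise
optimal around every other single border.

With two borders, the answer depends on the interval. Let $\frac1p$ be the
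largest border in $(a,b)$, and define
\[
\Delta=\frac{1}{p(p+1)(p+2)},\qquad b_p=\frac{p+2}{p(p+1)},
\]
\[
r_1=\frac{p^2+1}{p(p+1)}=\frac{p}{p+1}+(p+2)\Delta,\qquad
r_2=\frac{p^3+2p^2+2}{p(p+1)(p+2)}=\frac{p}{p+1}+2\Delta .
\]
Table~\ref{table-results} lists our results. For every interval with one or
two borders, they settle whether \DHk is optimal among deterministic
algorithms and whether it is optimal among randomized ones. In the third row,
the two answers differ. Where \DHk is not optimal, we bound the best ratio
but do not determine it.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|cc}
Interval $(a,b)$ & \DHk~\cite{CFL14} & Deterministic & Randomized\\ \hline
one border & $r_1$ & $r_1$ & $r_1$\\
two borders, $b\le b_p$ & $r_1$ & $r_1$ & $r_1$\\
two borders, $b>b_p$, $p=2$ & $\frac34$ & $\frac34$ &
  in $(\frac34,\frac{36}{47}]$\\
two borders, $b>b_p$, $p\ge3$ & $r_2$ &
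  \multicolumn{2}{c}{both in $[r_2+\frac{\Delta}{12},\,r_2+12\Delta]$}
\end{tabular}
\caption{The ratio of \DHk, for $k\ge p+1$, and the best possible ratios.}
\label{table-results}
\end{table}

We know of no published bounds for arbitrary algorithms on these intervals.
The construction in~\cite{CT88} relies on very small items. So do the bound
of Boyar, Favrholdt, Kamali, and Larsen~\cite{BFKL19} for algorithms with
little advice and the bounds of Berg and Kamali~\cite{BK24} for discrete
sizes. Balogh, Epstein, and Levin~\cite{BEL19} give bounds for other variants
of bin covering, and Fischer and R\"oglin~\cite{FR16} continue the
probabilistic part of~\cite{CFL14}.

We use several ideas from online bin packing. Inputs that may end after any
of several batches are standard; see van Vliet~\cite{V92}. Choosing sizes
from a window that shrinks in response to the algorithm's decisions is known
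from~\cite{BCKK04,FK15}, and Balogh et al.~\cite{BBDEL17} use it with
geometrically spaced sizes. We use that method for the deterministic bound
of~$\frac34$. Reserving a fixed fraction of the items for mixed bins, as our
algorithms do, is the idea behind Refined Harmonic~\cite{LL85}.

The new element in our main result is a random input that does not react to
the algorithm. The window moves at random, the batch size occasionally
doubles, and the input may end after each round. The probabilities are chosen
so that no bin opened after the first batch gives an expected advantage over
\DHk. With the same probabilities, the doubling exactly compensates for the
risk of ending, so the expected length of the input is unbounded.

We first give the definitions. Section~\ref{sec-one} contains the main bound,
and Sections~\ref{sec-two} and~\ref{sec-three} treat the last two rows of the
table.

\subsection*{Bin Covering}

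An input $I$ is a finite sequence of items with sizes in
$(a,b)\subseteq(0,1)$. A bin is \emph{covered} when its items have total size
at least $1$. We write $\ALG(I)$ for the number of bins covered by an
algorithm \ALG, and $\OPT(I)$ for the offline maximum.

A possibly randomized online algorithm \ALG is \emph{$c$-competitive} if
there is a constant $\beta$ with $\E[\ALG(I)]\ge c\,\OPT(I)-\beta$ for all
inputs $I$. The input does not depend on the random choices. The supremum of
such $c$ is \CRab{\ALG}. Its suprema over all deterministic and all
randomized algorithms are \DET and \RAND. Algorithms may know $a$ and $b$ and
may keep any number of bins open.

We bound \RAND by Yao's principle~\cite{Y77}. Suppose that, for a random
input $I$ with finite support, every deterministic algorithm has
$\E[\ALG(I)]\le U$. Then the constants of a $c$-competitive randomized
algorithm satisfy $c\E[\OPT(I)]-\beta\le U$. In such proofs, we assume that
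no item is added to a covered bin, since the item could be left in a bin of
its own instead.

\subsubsection*{The Dual Harmonic algorithm}

The classes of \DHk are $[\frac1j,\frac1{j-1})$, for $2\le j\le k$, and
$(0,\frac1k)$. The algorithm fills one bin for each class and replaces that
bin when it is covered. We use the following result.

\begin{theorem}[Christ, Favrholdt, and Larsen~\cite{CFL14}]
\label{thm-cfl}
Let $p\ge2$, $\frac1p<b\le\frac1{p-1}$, and $k\ge p+1$.
If $\frac1{p+1}\le a<\frac1p$, then $\CRab{\DHk}=r_1$.
If $\frac1{p+2}\le a<\frac1{p+1}$, then \CRab{\DHk} is $r_1$ for $b\le b_p$
and $r_2$ for $b>b_p$.
\end{theorem}

\subsubsection*{Weights and gains}

An item with size in $[\frac1j,\frac1{j-1})$ has \emph{weight} $\frac1j$, and
$w(T)$ denotes the total weight of a collection $T$ of items. On our
intervals, \DHk covers $w(I)$ bins, up to an additive constant. The
\emph{gain} of a bin with content $T$ is $1-w(T)$ if it is covered and
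$-w(T)$ otherwise. For any algorithm,
\begin{equation}
\label{eq-gain}
\ALG(I)=w(I)+\text{the total gain of the bins of \ALG}.
\end{equation}

\section{An Upper Bound for Randomized Algorithms}
\label{sec-one}

In this section, $p\ge2$ is any integer with $a<\frac1p<b$.

Fix positive integers $n$ and $N$. Every item has an integer \emph{level}
between $0$ and $4^N$. A \emph{small} and a \emph{large} item of level $y$
have sizes
\[
\frac1p-\eps p^{2y}\qquad\text{and}\qquad\frac1p+(p-1)\eps p^{2y},
\]
respectively. We choose $\eps>0$ so that all sizes lie in
$(a,b)\cap(\frac1{p+1},\frac1{p-1})$. Small items then have weight
$\frac1{p+1}$, large items have weight $\frac1p$, and a covered bin has at
least $p$ items. Moreover:
\begin{itemize}
\item[(F1)] A large item and $p-1$ small items of no higher level cover a
bin.
\item[(F2)] If a covered bin contains a small item whose level exceeds the
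levels of all its large items, then it has at least $p+1$ items.
\end{itemize}
To see (F2), let $y$ be the level of that small item. In a bin with $p$
items, the large items exceed $\frac1p$ by a total of at most
$(p-1)^2\eps p^{2y-2}<\eps p^{2y}$.

The random input $I$ consists of rounds, each with a batch of large items
followed by a batch of small items. We maintain a \emph{window} $(\lo,\hi)$
of levels and a number $P$. Initially, $\lo=0$, $\hi=4^N$, and $P=n$.
Round~$0$ has $n$ large items of level $\hi$ and $(p-1)n$ small items of
level $\lo$.

After each round $i<N$, the input ends with probability $\frac1{p+1}$. After
round $N$, it always ends. A round $i\ge1$ begins with $P$ large items of
level $y=\frac{\lo+\hi}{2}$ and continues in one of two ways:
\begin{itemize}
\item \emph{Hit}, with probability $\frac1p$: Give $(p-1)P$ small items of
level $\lo$. Then set $\hi=y$ and double $P$.
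\item \emph{Miss}, with probability $\frac{p-1}{p}$: Set
$\lo=\frac{y+\hi}{2}$. Then give $(p-1)P$ small items of the new level $\lo$.
\end{itemize}
All random choices are independent. After round $i$, the length of the window
is a positive multiple of $4^{N-i}$, so all levels are integers. Let $L$ be
the total number of large items in $I$.

\begin{lemma}
\label{lem-opt}
We have $w(I)=r_1L$, $\OPT(I)=L$, and $\E[L]=n+\frac{p}{p+1}Nn$.
\end{lemma}

\begin{proof}
There are $(p-1)L$ small items, so
$w(I)=(\frac1p+\frac{p-1}{p+1})L=r_1L$ and $\OPT(I)\le L$.

We claim that after each round, the items can be divided into covered bins
with $p$ items each and a \emph{reserve}. The reserve consists of $P$ large
items of level at least $\hi$ and $(p-1)P$ small items of level at most
$\lo$. After round~$0$, all items form the reserve. After a hit, all new
items join it. After a miss, the new large items cover $P$ bins with the
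small items of the reserve, by (F1), and the new small items take their
place. This proves the claim. At the end, the reserve covers $P$ bins by
(F1), so $\OPT(I)=L$.

Let $L_i$ be the number of large items in round $i$, with $L_i=0$ if the
round is not reached. Then $\E[L_1]=\frac{p}{p+1}n$ and, for $1\le i<N$,
\[
\E[L_{i+1}]=\frac{p}{p+1}\left(\frac2p+\frac{p-1}{p}\right)\E[L_i]=\E[L_i].
\qedhere
\]
\end{proof}

Now fix a deterministic algorithm. For a bin, let $\Gamma$ be $p(p+1)$ times
its gain at the end of the input. If it ends with $\lambda$ large and
$\sigma$ small items, then
\begin{equation}
\label{eq-gamma}
\begin{array}{ll}
\Gamma=p-\lambda=\sigma, & \text{if it is covered and has $p$ items,}\\[.5ex]
\Gamma\le-\lambda, & \text{if it is covered and has more than $p$ items,}\\[.5ex]
\Gamma=-(p+1)\lambda-p\sigma, & \text{if it is not covered.}
\end{array}
\end{equation}

\begin{lemma}
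\label{lem-fair}
Condition on the input up to the end of some batch. Consider a bin that is
then nonempty and uncovered, with $\lambda$ large and $\sigma$ small items.
\begin{itemize}
\item[(a)] If the batch is the small batch of a round $i\ge0$, and all large
items in the bin have level below the current $\lo$, then
$\E[\Gamma]\le-\lambda$.
\item[(b)] If the batch is the large batch of a round $i\ge1$, with level
$y$, and all large items in the bin have level at most $y$, then
$\E[\Gamma]\le1-\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
We use backward induction on the batches. For round $N$, (a) follows
from~\eqref{eq-gamma}, since the input ends.

\textbf{From (a) in round $i$ to (b) in round $i$:}
After a hit, we use $\Gamma\le p-\lambda$, which holds by~\eqref{eq-gamma}
whatever is added to the bin. After a miss, the new small items have level
$\lo>y$. If they cover the bin, then $\Gamma\le-\lambda$ by (F2). If they do
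not, then (a) applies. Thus,
\[
\E[\Gamma]\le\frac1p(p-\lambda)-\frac{p-1}{p}\lambda=1-\lambda .
\]

\textbf{From (b) in round $i$ to (a) in round $i-1$:}
Suppose that the input continues. The next batch consists of large items of
level $y>\lo$. If they cover the bin, then $\Gamma\le\sigma$
by~\eqref{eq-gamma}. Otherwise, (b) bounds the expectation by $1-\lambda'$,
where $\lambda'\ge\lambda$ is the new number of large items in the bin. This
is also at most $\sigma$, because $\lambda+\sigma\ge1$. Including the
possibility that the input ends, we get
\[
\E[\Gamma]\le\frac{-(p+1)\lambda-p\sigma}{p+1}+\frac{p}{p+1}\sigma=-\lambda .
\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm-main}
If $p\ge2$ is an integer and $a<\frac1p<b$, then
\[
\RAND\le\frac{p^2+1}{p(p+1)} .
\]
\end{theorem}

\begin{proof}
We examine each bin at the end of the batch in which it is opened,
conditioning on the input up to that point. It then contains items from that
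batch only. If it is covered, its weight is at least $1$, so $\Gamma\le0$.
If it is uncovered and contains small items, Lemma~\ref{lem-fair}(a) gives
$\E[\Gamma]\le0$. If it is uncovered and contains large items from a round
$i\ge1$, Lemma~\ref{lem-fair}(b) gives $\E[\Gamma]\le1-\lambda\le0$.

This leaves at most $n$ bins opened in the first batch, each with gain at
most $1$. By~\eqref{eq-gain} and Lemma~\ref{lem-opt},
\[
\E[\ALG(I)]\le r_1\E[\OPT(I)]+n .
\]
A $c$-competitive randomized algorithm therefore has
\[
(c-r_1)\left(n+\frac{p}{p+1}Nn\right)\le n+\beta .
\]
Letting $N\to\infty$ gives $c\le r_1$.
\end{proof}

Together with Theorem~\ref{thm-cfl}, this gives the first two rows of
Table~\ref{table-results}.

\begin{corollary}
Let $\frac1p$ be the largest border in $(a,b)$, and let $k\ge p+1$. If
$(a,b)$ contains exactly one border, or exactly two and $b\le b_p$, then
\[
\RAND=\DET=\CRab{\DHk}=\frac{p^2+1}{p(p+1)} .
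\]
\end{corollary}

\section{Separating Deterministic and Randomized Algorithms}
\label{sec-two}

We turn to two borders with $p=2$ and $b>b_2$, that is,
\[
\frac14\le a<\frac13\qquad\text{and}\qquad\frac23<b\le1 .
\]
The ratio of \DHk is now $r_2=\frac34$. Items are \emph{small},
\emph{medium}, or \emph{large} according to whether their weight is
$\frac14$, $\frac13$, or $\frac12$.

The \emph{position} of a large item is its size, and the position of a small
item is one minus its size. A small and a large item \emph{fit} if they cover
a bin together. This means that the position of the large item is at least
that of the small one. The deficiency form of Hall's theorem gives the
following, for any set of items and any $d\ge0$:
\begin{itemize}
\item[(H)] Suppose that for every $z$, among the items with position at least
$z$, the small ones outnumber the large ones by at most $d$. Then all but at
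most $d$ of the small items can be placed in disjoint fitting pairs.
\end{itemize}

\subsection{Upper bounds}

Both constructions use only small and large items, with positions in
$Z=(\frac23,\min\{b,1-a\})$. Their sizes then lie in $(a,b)$. A bin
consisting of a fitting pair has gain $\frac14$. Every other covered bin has
two large items, a large and at least two small items, or at least four small
items. Hence no other bin has positive gain.

\begin{theorem}
\label{thm-det}
If $\frac14\le a<\frac13$ and $b>\frac23$, then $\DET=\frac34$.
\end{theorem}

\begin{proof}
The ratio is attained by \DHk. For the upper bound, fix a deterministic
algorithm \ALG. We alternately give a small and a large item. Each is
positioned at the midpoint of a window, which initially is $Z$. An item is an
\emph{opener} if \ALG puts it in an empty bin. Small openers and large
non-openers are called \emph{high}, and after such an item we keep the lower
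half of the window. The other items are \emph{low}, and after them we keep
the upper half. No opener fits with a later item, so no bin has positive
gain.

Let $I_j$ consist of the first $2j$ items, so that $w(I_j)=\frac34j$. Let
$j+d_j$ be the number of openers in $I_j$, and let
$d_j^*=\max_{0\le i\le j}d_i\ge0$. After $I_j$, at least $2d_j$ bins contain
a single item, and each of them has gain at most $-\frac14$. Thus,
\[
\ALG(I_j)\le\tfrac34j-\tfrac12\max\{d_j,0\}.
\]

Next we apply (H) to $I_j$. The positions of high items decrease with time,
those of low items increase, and all low items lie below all high items.
Hence, for any $z$, either the items at or above $z$ are the high items of
some prefix, or the items below $z$ are the low items of some prefix.

Suppose that this prefix is $I_i$, with $o$ small and $o'$ large openers. In
the first case, the excess of small items at or above $z$ is $o-(i-o')=d_i$.
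In the second case, it equals the excess of large items below $z$, which is
$o'-(i-o)=d_i$. For a prefix of odd length, the count changes by at most one.
So $I_j$ contains at least $j-d_j^*-1$ disjoint fitting pairs. Packing the
other items by class and using~\eqref{eq-gain},
\[
\OPT(I_j)\ge j-\tfrac14d_j^*-3 .
\]

If $d_j^*$ is bounded, then $\ALG(I_j)\le\frac34\OPT(I_j)+O(1)$ for all $j$.
Otherwise, $d_j=d_j^*$ for infinitely many $j$, and for these,
$\ALG(I_j)\le\frac34\OPT(I_j)+3$. Since
$\OPT(I_j)\ge\lfloor j/2\rfloor$, the result follows.
\end{proof}

\begin{theorem}
\label{thm-3647}
If $\frac14\le a<\frac13$ and $b>\frac23$, then $\RAND\le\frac{36}{47}$.
\end{theorem}

\begin{proof}
Choose $\lo<\hi$ in $Z$, and let $n$ be a multiple of $4$. Give $n$ small
items at position $\lo$, and stop with probability $\frac12$. Otherwise, give
$n$ large items at position $\hi$, and stop with probability $\frac13$.
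Otherwise, continue with up to $N$ blocks.

A block consists of $n$ small items at a position $x$ and $n$ large items at
a position $y$, where $\lo<y<x<\hi$. After a block, we stop with probability
$\frac14$, set $\lo=x$ with probability $\frac14$, and set $\hi=y$ with
probability $\frac12$. We always stop after block $N$.

Unless the input stops after the first batch, it can be divided into fitting
pairs. Indeed, keep a reserve of $n$ small items at position $\lo$ and $n$
large items at position $\hi$. When $\lo$ is raised, pair the new large items
with the reserved small items and reserve the new small items. When $\hi$ is
lowered, do the opposite. Treat the last block in either way, and finally
pair up the reserve.

For a deterministic algorithm, examine each bin at the end of the initial
batch or block in which it is opened. If it has more than one item, its final
gain is not positive, as no two items of that batch or block fit. If it has
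one item, then four times its expected gain is at most
\[
\begin{array}{ll}
-\frac12\cdot1+\frac12=0 & \text{for an item of the first batch,}\\[.7ex]
-\frac13\cdot2+\frac23=0 & \text{for an item of the second batch,}\\[.7ex]
-\frac14\cdot1+\frac14=0 & \text{for a small item of a block,}\\[.7ex]
-\frac14\cdot2+\frac12=0 & \text{for a large item of a block.}
\end{array}
\]
Here we use that a small item of a block can fit with a later item only if
$\lo$ is raised after that block, and a large item only if $\hi$ is lowered.
Thus, $\E[\ALG(I)]\le\E[w(I)]$.

As $N\to\infty$, the expected number of large items tends to
$\frac12(1+\frac23\cdot4)n=\frac{11}{6}n$. Therefore,
\[
\E[\OPT(I)]\to\frac n8+\frac{11}{6}n=\frac{47}{24}n
\quad\text{and}\quad
\E[w(I)]\to\frac n8+\frac34\cdot\frac{11}{6}n=\frac{36}{24}n .
\]
Letting $n\to\infty$ completes the proof.
\end{proof}

\subsection{A randomized algorithm}

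The algorithm \RH has a parameter $0<q\le\frac1{200}$ and accepts all sizes
in $(\frac14,1)$. It lets a few randomly chosen items wait for partners.
A large item that waits in vain can be combined with two small items in a bin
of weight exactly $1$. This costs nothing, whereas the corresponding bin in
Section~\ref{sec-one} has negative gain.

The $i$th small item and the $i$th large item both have \emph{index} $i$ and
are each other's \emph{twin}. Their positions are denoted by $x_i$ and $y_i$.
The index $i$ is \emph{good} if both twins occur and $y_i\ge x_i$. The
\emph{clock} is the minimum of the number of small items and the number of
large items seen so far, including the current item.

A \emph{waiting} item lies alone in a bin and has a \emph{deadline}. It is
\emph{overdue} when the clock is at least its deadline. In addition, each
class has at most one \emph{current} bin, which is closed when it is covered.
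Medium items are packed as by \DHk. A small or large item with index $i$ is
handled as follows.
\begin{enumerate}
\item If it fits with a waiting item, put it with such an item, choosing its
twin if possible. We call this a \emph{match}.
\item Otherwise, randomly give it at most one of the following marks. If it
gets a mark, it waits in a new bin.
\begin{itemize}
\item \emph{Short}, with deadline $i$. This is available if its twin has not
arrived. The probability is $3q$ for a small item and $4q$ for a large item.
\item \emph{Permanent}, with deadline $\infty$. This is available if the item
is large, its twin has arrived, and $i$ is good. The probability is $q$.
\item \emph{Long}, with deadline $1.01\,i$. This is always available. The
probability is $q/100$.
\end{itemize}
\item If it gets no mark, put it in the current bin of its class. If there is
none, first make the bin of an overdue waiting item current; that item stops
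waiting. A small item may use any overdue item for this, and a large item may
use only a large one. If there is no such item, open a \emph{fresh} bin as
the current bin.
\end{enumerate}

No bin receives more than four items. A bin covered in Step~3 has four small
items, one large and two small items, or two large items, so its gain is
zero. Let $M$ be the number of matches. Let $H$ be the number of items
waiting at the end, with large items counted twice. There are at most three
current bins, each of weight less than $1$, so
\begin{equation}
\label{eq-rh}
\RH(I)\ge w(I)+\tfrac14(M-H)-3 .
\end{equation}

Fix an input with $s$ small and $\ell$ large items. Put $t=s+\ell$ and
$n=\min\{s,\ell\}$; we may assume $t\ge1$. Let $g$ be the number of good
indices, let $m$ be the maximum number of disjoint fitting pairs, and let
$u=t-2m$. Note that $u\ge\max\{s,\ell\}-m\ge|s-\ell|$. For real $z$, define
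\[
F_z=\{i\le n\mid y_i<z\le x_i\},\qquad G_z=\{i\le n\mid x_i<z\le y_i\}.
\]
All indices in $G_z$ are good.

\begin{lemma}
\label{lem-threshold}
For every $z$, $|F_z|\le|G_z|+u\le g+u$.
\end{lemma}

\begin{proof}
Every fitting pair contains a small item with position below $z$ or a large
item with position at least $z$. An index $i\le n$ supplies no such item if
$i\in F_z$, two if $i\in G_z$, and one otherwise. Hence
$m\le n-|F_z|+|G_z|+|s-\ell|$. Now use $n+|s-\ell|-m\le u$.
\end{proof}

The probabilities in Step~2 depend only on the input. We may therefore draw
the marks of all small and large items independently in advance, and
\emph{ignore} the mark of an item packed in Step~1. Each item is marked with
probability at most $5q$. Let $R$ be the number of marked items, so that
$M\le R$. Whether an item is packed in Step~1 is independent of its own mark.
The expected number of ignored marks is thus at most $5q\E[M]\le25q^2t$.

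We write $U\lesssim V$ if $U\le V+C(q^2t+t^{2/3})$ for an absolute
constant~$C$. Let $Y$ be the number of items with a permanent mark that are
waiting at the end.

\begin{lemma}
\label{lem-matches}
$\E[M+Y]\gtrsim q\left(3.1\,g+\frac{n}{2000}-0.1\,u\right)$.
\end{lemma}

\begin{proof}
Suppose that an item with a good index waits with a short mark. It is not
overdue before its twin arrives, so it is matched then at the latest. An item
waiting with a permanent mark is either matched or counted in $Y$. For each
good index, the expected number of short and permanent marks is $4q$,
whichever twin comes first. Each match uses exactly one waiting item, so
\begin{equation}
\label{eq-first}
\E[M+Y]\gtrsim4qg .
\end{equation}

Next, divide $(\frac n2,n]$ into $100$ intervals of equal length, and
consider the items with index in one of them. At or above any $z$, the small
ones outnumber the large ones by at most $|F_z|\le g+u$. Applying (H) to each
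interval gives a fixed family of at least $\frac n2-100(g+u)$ disjoint
fitting pairs. In each pair, the two indices differ by a factor less
than $1.01$.

Suppose that the earlier item of such a pair waits with a long mark. It is
not overdue before the later item arrives. Hence either it has been matched
by then, or the later item is matched on arrival. A match involves items from
at most two of the pairs, so
\begin{equation}
\label{eq-second}
\E[M+Y]\ge\E[M]\gtrsim\frac12\cdot\frac{q}{100}\left(\frac n2-100(g+u)\right)
=q\left(\frac{n}{400}-\frac{g+u}{2}\right).
\end{equation}
Add $\frac45$ of~\eqref{eq-first} and $\frac15$ of~\eqref{eq-second}.
\end{proof}

\begin{lemma}
\label{lem-waiting}
$\E[H+Y]\lesssim q\left(3.01\,g+\frac{3n}{10^4}+13.01\,u\right)$.
\end{lemma}

\begin{proof}
A \emph{range} is the set of all small items, or of all large items, whose
index lies in a given interval and whose position lies in a given interval.
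There are $O(t^4)$ ranges. By Hoeffding's inequality~\cite{H63}, the number
of marks of a given kind in a given range exceeds its expectation by more
than $t^{2/3}$ with probability at most $\exp(-2t^{1/3})$. With probability
$1-O(1/t)$, this happens for no range and no kind. Since $H+Y\le3t$, it
suffices to bound $H+Y$ on this event, where we may choose ranges after
seeing the marks.

On this event, $R\le5qt+6t^{2/3}$. In particular, $qR\lesssim0$, and a range
with $O(R+1)$ items contains $\lesssim0$ marks. The $|s-\ell|\le u$ items
with index above $n$ contribute $\lesssim10qu$ to $H$. We now count the items
with index at most $n$ that are waiting at the end.

\textbf{Large items without a permanent mark:}
Consider the last time a fresh bin is opened for a small or large item, or
the start of the input if this never happens. Let $c$ be the clock at that
time. No waiting large item is then overdue. Every later small or large item
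goes to a bin opened in Step~2 or to one of the two bins then current for
these classes. Hence $n-c\le4(R+2)$, and the number of marked large items
with index in $(c,n]$ is $\lesssim0$.

An item counted here with index $i\le c$ was waiting at that time without
being overdue. So its mark is long, and $c/1.01<i\le c$. There are at most
$\frac n{100}+1$ such indices, and hence $\lesssim qn/10^4$ such items.

\textbf{Small items:}
Let $\tau$ be the last time a fresh bin is opened for a small item, or the
start of the input if this never happens. Suppose that $s_0$ small and
$\ell_0$ large items have arrived by then. No waiting item is overdue at time
$\tau$. As above, $s-s_0\le4(R+1)$, so the number of marked small items with
index above $s_0$ is $\lesssim0$. Also as above, the number of small items
with index at most $\min\{s_0,\ell_0\}$ that wait until the end is
$\lesssim qn/10^4$.

The remaining small items have indices in $J=(\ell_0,\min\{s_0,n\}]$. Let $X$
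be the number of them that are waiting at the end. We have shown
\begin{equation}
\label{eq-h}
H+Y\lesssim X+3Y+10qu+\frac{3qn}{10^4}.
\end{equation}

\textbf{Bounding $X+3Y$:}
Let $z$ be the lowest position of an item counted in $X$, and let $z=1$ if
$X=0$. For $i\in J$, the large item with index $i$ arrives after time $\tau$,
while all items counted in $X$ are waiting. So $y_i<z$, unless that large
item is one of the at most $R$ items packed in Step~1. Thus at most $|F_z|+R$
indices $i\in J$ have $x_i\ge z$. The corresponding small items form a range,
and each is marked with probability at most $3.01q$. Hence
\[
X\lesssim3.01\,q\,|F_z| .
\]

Two items that are both waiting at the end do not fit, since the later one
would have been packed in Step~1. Every item counted in $Y$ therefore has
position below $z$. At most $g-|G_z|$ large items with position below $z$
have a good index, so
\[
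Y\lesssim q\,(g-|G_z|).
\]
By Lemma~\ref{lem-threshold}, $X+3Y\lesssim3.01\,q\,(g+u)$. Inserting this
in~\eqref{eq-h} proves the lemma.
\end{proof}

\begin{theorem}
\label{thm-rh}
There are absolute constants $q,\delta>0$ such that
$\CRab{\RH}\ge\frac34+\delta$ whenever $a\ge\frac14$.
\end{theorem}

\begin{proof}
Subtracting Lemma~\ref{lem-waiting} from Lemma~\ref{lem-matches} gives
\[
\E[M-H]\gtrsim q\left(\frac{n}{5000}-14u\right).
\]
We have $n\ge m$ and $t=2m+u$. For a sufficiently small constant $q$, the
error term of order $q^2t$ can therefore be absorbed:
\[
\E[M-H]\ge\frac{qm}{10^4}-15qu-O(t^{2/3}).
\]
Let $V=w(I)-\frac34m$ be the weight of the items outside a maximum family of
disjoint fitting pairs. Then $V\ge\frac u4$. With $\delta=q/40000$,
\eqref{eq-rh} gives
\[
\E[\RH(I)]\ge\left(\tfrac34+\delta\right)m+(1-15q)V-O(t^{2/3}).
\]

A covered bin that is not a fitting pair has weight at least $\frac56$. To
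see this, note that a bin with two items then has a large item and no small
one, and that three small items do not cover a bin. An optimal packing has at
most $m$ fitting pairs, so $w(I)\ge\frac56\OPT(I)-\frac m{12}$. Equivalently,
$\OPT(I)\le m+\frac65V$.

Since $q\le\frac1{200}$, we have $1-15q\ge\frac65(\frac34+\delta)$. Thus,
\[
\E[\RH(I)]\ge\left(\tfrac34+\delta\right)\OPT(I)-O(t^{2/3}).
\]
Any four items cover a bin, so $t\le4\,\OPT(I)+3$. Hence \RH is
$c$-competitive for every $c<\frac34+\delta$.
\end{proof}

The constant $\delta$ given by this proof is very small, and we have not
tried to optimize it. Theorems~\ref{thm-det}, \ref{thm-3647},
and~\ref{thm-rh} give the separation:

\begin{corollary}
If $\frac14\le a<\frac13$ and $b>\frac23$, then
\[
\frac34=\DET<\RAND\le\frac{36}{47}\approx0.766 .
\]
\end{corollary}

\section{Two Smaller Borders}
\label{sec-three}

In the remaining case,
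\begin{equation}
\label{eq-case}
p\ge3,\qquad\frac1{p+2}\le a<\frac1{p+1},\qquad b_p<b\le\frac1{p-1}.
\end{equation}
Items of weight $\frac1{p+2}$, $\frac1{p+1}$, and $\frac1p$ are called
\emph{small}, \emph{medium}, and \emph{large}. The \emph{deviation} of an
item of size $x$ is $p(p+1)(x-\frac1p)$. It is below $-1$ for small items, in
$[-1,0)$ for medium items, and in $[0,\frac{p+1}{p-1})$ for large items.
A bin with $p$ items is covered exactly when the deviations have a
nonnegative sum, and a bin with fewer items is never covered.

The following lemma is implicit in the analysis of \DHk in~\cite{CFL14}.

\begin{lemma}
\label{lem-light}
A covered bin of weight less than $r_1$ has exactly $p$ items. For some
$j\ge1$, it has $j$ large and $j$ small items, and its weight is
$r_2+2(j-1)\Delta$.
\end{lemma}

\begin{proof}
A bin with at least $p+2$ items has weight at least $1$. A covered bin with
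$p+1$ items has an item that is not small, so its weight is at least
$\frac{p}{p+2}+\frac1{p+1}=r_1+(p-2)\Delta$.

A covered bin with $p$ items, of which $\lambda$ are large and $\sigma$ are
small, has $\lambda\ge1$ and weight
$\frac p{p+1}+((p+2)\lambda-p\sigma)\Delta$. If $\lambda>\sigma$, this is at
least $r_1$. If $\lambda<\sigma$, then $2\lambda\le p-1$, and the deviations
sum to less than $\lambda\frac{p+1}{p-1}-(\lambda+1)\le0$, a contradiction.
This leaves $\lambda=\sigma$.
\end{proof}

Call a large item \emph{huge} if its deviation exceeds $1$, and call a medium
item \emph{tall} if its deviation exceeds $-\frac2{p-1}$. Two huge items and
$p-2$ tall items always cover a bin. The gain of this bin is
\[
\gamma=1-\frac2p-\frac{p-2}{p+1}=\frac{p-2}{p(p+1)}>0 .
\]

Let $K=3(p+1)(p+2)$. The deterministic algorithm \MH divides the huge items,
in order of arrival, into groups of $K$, and the tall items into groups of
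$(p-2)K$. Its $i$th \emph{mixed bin} receives the last two items of the $i$th
huge group and the last $p-2$ items of the $i$th tall group. All other items
are packed by \DHk with $k=p+1$.

\begin{theorem}
\label{thm-mh}
Under~\eqref{eq-case},
\[
\CRab{\MH}\ge r_2+\frac{p-2}{3(p+1)}\,\Delta\ge r_2+\frac{\Delta}{12}.
\]
\end{theorem}

\begin{proof}
For a collection $T$ with $h$ huge and $e$ tall items, define
\[
\varphi(T)=\frac{2h}{p}+\frac{e}{p+1}-\min\left\{h,\frac{e}{p-2}\right\}
\qquad\text{and}\qquad f(T)=w(T)-\frac{\varphi(T)}{K}.
\]
Take $T=I$. Up to additive constants, the mixed bins receive weight
$\frac1K(\frac{2h}p+\frac e{p+1})$, and $\frac1K\min\{h,\frac e{p-2}\}$ of
them are covered. Thus $\MH(I)\ge f(I)-O(1)$.

The function $f$ is superadditive on disjoint collections, and it is
nonnegative since $\varphi\le2w$. It is therefore enough to show
$f(T)\ge r_2+\frac{\gamma}{K}$ for each bin $T$ covered by \OPT. Note that
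$\frac\gamma K=\frac{p-2}{3(p+1)}\Delta$ and $r_1=r_2+\frac3K$.

If $w(T)\ge r_1$, then $f(T)\ge(1-\frac2K)r_1\ge r_2+\frac1K$, which is
sufficient. Otherwise, let $j$ be as in Lemma~\ref{lem-light}. The deviations
of the $j$ large items sum to more than $j$, so $1\le h\le j$. Since
$e\le p-2$, the minimum in $\varphi(T)$ equals $\frac e{p-2}$.

\textbf{Case $j=1$:}
The deviations of the medium items are negative, and their sum exceeds
$1-\frac{p+1}{p-1}=-\frac2{p-1}$. So all $p-2$ medium items are tall. Then
$\varphi(T)=-\gamma$ and $f(T)=r_2+\frac\gamma K$.

\textbf{Case $j\ge2$:}
Here $\varphi(T)\le\frac{2j}p$. Using $\Delta=\frac3{pK}$, we get
\[
f(T)\ge r_2+\frac{6(j-1)-2j}{pK}\ge r_2+\frac{2}{pK}\ge r_2+\frac\gamma K .
\qedhere
\]
\end{proof}

This improvement is of the right order. To show it, we take the worst-case
sequence for \DHk from~\cite{CFL14} and allow it to stop early.

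\begin{theorem}
\label{thm-twelve}
Under~\eqref{eq-case}, $\RAND\le r_2+12\Delta$.
\end{theorem}

\begin{proof}
Let $n$ be a multiple of $p(p+1)(p+2)$, and let $\eps>0$ be sufficiently
small. We use three batches: $n$ small items of deviation $-1-\eps$, then $n$
large items of deviation $1+(p-1)\eps$, and then $(p-2)n$ medium items of
deviation $-\eps$. Let $I_i$ consist of the first $i$ batches. We choose
$I_1$, $I_2$, and $I_3$ with probabilities proportional to
\[
\pi_1=\frac9{2p},\qquad\pi_2=\frac54,\qquad\pi_3=1 .
\]

Fix a deterministic algorithm and one of its bins, and let $g_i$ be the gain
of the bin after batch $i$. We claim that $\sum_i\pi_ig_i\le0$. This is clear
if the bin is never covered or is covered by items of a single batch. Two
cases remain.

\textbf{Covered during the second batch:}
If the bin has $j$ small items, then $g_1=-\frac j{p+2}$. It has at least $p$
items, so $g_2=g_3\le j(\frac1p-\frac1{p+2})=\frac{2j}{p(p+2)}$. The claim
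follows from $\pi_1=\frac2p(\pi_2+\pi_3)$.

\textbf{Covered during the third batch:}
The bin was nonempty after the second batch, so $g_1\le0$ and
$g_2\le-\frac1{p+2}$. By Lemma~\ref{lem-light},
$g_3\le1-r_2\le\frac1{p+1}\le\frac{\pi_2}{p+2}$.

Thus, $\sum_i\pi_i\ALG(I_i)\le\sum_i\pi_iw(I_i)$. We now compare $w(I_i)$
with $r_2\OPT(I_i)$, using $r_2\ge\frac p{p+1}$. Since
$w(I_1)=\OPT(I_1)=\frac n{p+2}$,
\[
w(I_1)-r_2\OPT(I_1)\le p\Delta n .
\]

For $I_2$, cover bins with $\lceil\frac p2\rceil$ large and
$\lfloor\frac p2\rfloor$ small items, and pack any remaining small items
together. This covers $\frac{2n}p$ bins for even $p$, and
$\frac{2n(p+3)}{(p+1)(p+2)}<\frac{2n}{p}$ bins for odd $p$. In both cases,
\[
w(I_2)-r_2\OPT(I_2)
\le\frac{2n(p+1)}{p(p+2)}-\frac{2np(p+3)}{(p+1)^2(p+2)}
=\frac{2(3p+1)}{p+1}\Delta n\le6\Delta n .
\]

Finally, $w(I_3)=r_2n$ and $\OPT(I_3)\ge n$, as one small, one large, and
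$p-2$ medium items cover a bin. Since $\pi_1p+6\pi_2=12$,
\[
\sum_i\pi_i\ALG(I_i)\le r_2\sum_i\pi_i\OPT(I_i)+12\Delta n
\le(r_2+12\Delta)\sum_i\pi_i\OPT(I_i).
\]
Letting $n\to\infty$ completes the proof.
\end{proof}

Theorem~\ref{thm-main} also applies and gives the bound $r_1=r_2+p\Delta$.
We obtain:

\begin{corollary}
Under~\eqref{eq-case}, and for $k\ge p+1$,
\[
\CRab{\DHk}+\frac{\Delta}{12}\le\DET\le\RAND
\le\CRab{\DHk}+\min\{p,12\}\,\Delta .
\]
\end{corollary}

\section{Concluding Remarks}

Christ, Favrholdt, and Larsen recommended \DHk over Dual Next-Fit when items
are of similar size and a worst-case guarantee is required. With one border,
no online algorithm offers a better ratio, even with randomization and
unlimited space. With two borders, this remains true exactly as long as
$b\le b_p$, which is the threshold at which the ratio of \DHk drops in their
analysis.

Beyond that threshold, both of our algorithms may keep a linear number of
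bins open. This cannot be avoided. On the sequence $I_3$ from the proof of
Theorem~\ref{thm-twelve}, which is also valid for $p=2$, a bin can have
positive gain only if it is open at the end of the first or second batch. An
algorithm with $o(n)$ open bins therefore covers at most $r_2n+o(n)$ bins.

We leave three questions open. The first is the exact randomized ratio for
sizes in $(\frac14,1)$, which we have placed in $(\frac34,\frac{36}{47}]$.
The second is whether randomization helps under~\eqref{eq-case}. The third is
whether \DHk is optimal on any interval with $a>0$ that contains three or
more borders.

\end{document}
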